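\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[parfill]{parskip}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bH}{\boldsymbol{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}

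\title{All-or-nothing identification of quantum Hamiltonians\\
from logarithmically many spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which parameters of a local Hamiltonian are determined by a small part
of its Gibbs state. In a classical Ising model, a spin and its neighbours
determine the couplings of that spin, and the rest of the system is seen only
through a boundary term. We show that a transverse field changes the answer
completely. Consider a quantum Ising model with $m$ unknown couplings and
fields on a ring, a lattice or a more general graph, and measure any fixed $k$
of its spins in the computational basis. For almost every choice of parameters
there is a sharp transition. If $2^k\ge m+2$, the outcome distribution
determines the \textit{entire} Hamiltonian, up to unobservable signs and a
relabelling of the unmeasured spins. If $2^k\le m$, it does not determine the
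exact value of a single coefficient. The threshold remains logarithmic for full
tomography of the $k$ spins, whereas the energy-entropy hierarchy, which is
exact at a constant level for commuting Hamiltonians, is not exact until it
includes every Pauli operator. The proof combines the Ax--Schanuel theorem with
the observation that the monodromy of the energy levels is universal for
reversible computation.
\end{abstract}

\section{Introduction}
Hamiltonian learning is the task of inferring the coefficients of
\begin{equation}
 h=\sum_{\alpha=1}^m\lambda_\alpha E_\alpha
\end{equation}
from measurements of the Gibbs state $\rho=e^{-h}/\Tr[e^{-h}]$. (We absorb the
inverse temperature into $h$.) Artymowicz, Fawzi, Fawzi and Scalet~\cite{AFFS}
proposed to solve it with \textit{certified} algorithms, which return a set
guaranteed to contain $\lambda$. Their sets are cut out by a hierarchy of
energy-entropy balance (EEB) inequalities. When $h$ is commuting, they prove
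that the set obtained at a constant level shrinks to a point as the noise
tends to zero.

A certified algorithm must retain every Hamiltonian that reproduces the data.
Behind any convergence theorem of this kind there is therefore a question about
Gibbs states themselves: \textit{which Hamiltonians are consistent with the
exact statistics of a given set of spins?} For classical models the Markov
property is the guide. The couplings inside the observed region are determined,
and those outside it act only through an effective interaction on its boundary.
Quantum Gibbs states are approximately Markov at every
temperature~\cite{Markov}, so one might expect a similar answer for them. We
show that both halves of the classical answer fail.

\paragraph{Overview of the results}
Our main example is the quantum Ising model on a graph $G$ with $n$ vertices,
\begin{equation}\label{eq:ising}
 h=\sum_{\{x,y\}\in E(G)}J_{xy}Z_xZ_y+\sum_x f_xZ_x+\sum_x g_xX_x ,
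\end{equation}
with all $m=2n+|E(G)|$ coefficients unknown. The graph may be, for instance,
a ring, a box in $\Z^D$ with $D\ge2$, or a complete graph.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Let $A$ be any set of $k$ spins, and let $\mu_h$ be the distribution obtained
by measuring them in the $Z$ basis in the Gibbs state of $h$. The following
hold for almost every $h$ of the form \eqref{eq:ising}.
\begin{enumerate}[i)]
 \item If $2^k\ge m+2$, then $\mu_h$ determines all $m$ coefficients, up to
 unobservable signs and a relabelling of the spins outside $A$.
 \item If $2^k\le m$, then $\mu_h$ determines none of the coefficients.
 \item If $2\cdot4^k\le m$, then even the reduced density matrix on $A$
 determines none of the coefficients.
\end{enumerate}
\end{theorem}

On a $1000\times1000$ square lattice, for example, the joint distribution of any
$22$ spins determines all $3{,}998{,}000$ coefficients, even if these spins sit
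together in a corner. With $21$ spins, each coefficient can be varied
continuously without changing the distribution. This includes the couplings
between measured spins.

Point (i) is a global uniqueness statement, and it holds as soon as the number
$2^k-1$ of free probabilities exceeds the number of unknowns. It needs one
temperature, one measurement basis, and no control over the system. It is false
without the transverse field: if $A$ is an arc of a classical ring, the
remainder of the ring influences $\mu_h$ through just three numbers. Points (ii)
and (iii) show that no method which looks only at a neighbourhood of bounded
size can become exact in the noiseless limit.

We derive the theorem from a general criterion. For families of Hamiltonians
satisfying two algebraic conditions, \textit{any} $m+1$ independent thermal
expectation values determine the full many-body spectrum
(Theorem~\ref{thm:all}). We also show that the EEB hierarchy has no finite
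convergence for \eqref{eq:ising} short of its last level
(Theorem~\ref{thm:eeb}).

These are results on identifiability. They yield a certified algorithm whose
error on every coefficient is linear in the noise (Corollary~\ref{cor:algo}),
but it is not efficient and its constants depend on $h$. Some loss is
unavoidable, since at high temperature the influence of a coupling on $A$ decays
exponentially with its distance from $A$~\cite{KGKRE}. Likewise, (ii) and (iii)
do not prevent one from \textit{approximating} coefficients that lie deep
inside $A$.

\paragraph{Related work}
By strict convexity of the log-partition function, $\lambda$ is determined by the
expectation values of all the terms $E_\alpha$. This is the basis of the learning
algorithm of~\cite{AAKS}. Polynomial-time learning at any constant temperature was
achieved in~\cite{BLMT}, and the EEB approach was developed
in~\cite{FFS,Art,AFFS}. Chen, Anshu and Nguyen~\cite{CAN} asked whether a term is
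identified by the marginal on its neighbourhood, and proved that a radius of
order $\log(1/\eps)$ suffices for accuracy $\eps$. See~\cite{Ber,Yang} for recent
progress in this direction. These results learn a term by measuring the spins on
and around it. Our theorem answers the exact version of the question
of~\cite{CAN} for the models \eqref{eq:ising}. To our knowledge it is the first
result that identifies a many-body Hamiltonian from the equilibrium statistics of
logarithmically many of its spins.

Identification through a small accessible region has been studied using
dynamics, for instance in~\cite{BM}; see also the recent work on local
probes~\cite{Probe}. Cotler, Penington and Ranard~\cite{CPR} argued that a local
Hamiltonian is generically determined by its spectrum, and our condition (S)
below is the infinitesimal form of their property. The distributions $\mu_h$ are
those of quantum Boltzmann machines with hidden units~\cite{QBM}. For classical
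restricted Boltzmann machines, the dimension of the model was determined
in~\cite{MM}. Sontag~\cite{Sontag} showed that $2m+1$ generic experiments suffice
for an identifiable analytic model with $m$ parameters. Here the experiment is
fixed, and identifiability is the point at issue.

Two of our tools are borrowed from geometry. Deducing general position from
monodromy is the idea of Harris's uniform position principle~\cite{Harris}.
Using Ax's theorem~\cite{Ax} to explain an unexpected coincidence by a rational
linear relation is standard in the theory of unlikely
intersections~\cite{Zannier}.

\section{Framework and main results}\label{sec:framework}
Let $\mathcal H$ be a Hilbert space of finite dimension $d\ge4$. Let
$E_1,\dots,E_m$ be linearly independent traceless selfadjoint operators, and let
$V$ be their real span. We identify $h\in V$ with its coefficient vector
$\lambda\in\R^m$, and ``almost every'' refers to Lebesgue measure. We write
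\[
 \omega_h(O):=\Tr[Oe^{-h}]/\Tr[e^{-h}].
\]
The data are the values of $\omega_h$ on a real vector space $\mO$ of selfadjoint
operators that contains the identity.

\subsection{General families}
Near a point where the spectrum is simple, the eigenvalues $e_1,\dots,e_d$ of $h$
and the spectral projections $\Pi_1,\dots,\Pi_d$ are analytic in $\lambda$. Define
the linear functionals $p_i(O):=\Tr[\Pi_iO]$. First-order perturbation theory gives
\begin{equation}\label{eq:HF}
 \partial_Ye_i=p_i(Y)\qquad\text{for }Y\in V .
\end{equation}
The \textit{rank} of a space of operators is the largest value, over $h\in V$ with
simple spectrum, of the dimension spanned by the restrictions of $p_1,\dots,p_d$
to that space. It counts independent observables modulo those that vanish in
every eigenstate.

The complex parameters $\lambda\in\C^m$ for which the spectrum is simple form the
complement of an algebraic hypersurface, which is connected. Continuing the
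eigenvalues around a loop in this set permutes them. The resulting permutations
form the \textit{monodromy group}.

\begin{definition}\label{def:nondeg}
The family $V$ is \emph{nondegenerate} if it satisfies two conditions.
\begin{enumerate}
 \item[(S)] There is an $h\in V$ with simple spectrum at which the differential
 $Y\mapsto(p_i(Y))_{i=1}^d$ of the spectrum is injective on $V$.
 \item[(M)] The monodromy group contains the alternating group $\mathfrak A_d$.
\end{enumerate}
\end{definition}
Condition (S) can be expressed through the polynomials $\Tr[h^j]$, so if it holds
at one point it holds outside a proper algebraic subset of $V$. The next two
theorems are proved in Sections~\ref{sec:all} and~\ref{sec:nothing} respectively.

\begin{theorem}[Identifiability]\label{thm:all}
Let $V$ be nondegenerate and let $\mO$ have rank $q\ge m+2$. Let $V'$ be any space of
traceless selfadjoint operators on $\mathcal H$ with $\dim V'\le m$. Then for almost
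every $h\in V$, only finitely many $h'\in V'$ satisfy $\omega_{h'}=\omega_h$ on $\mO$,
and each of them obeys
\begin{equation}\label{eq:moments}
 \Tr[O(h')^j]=\Tr[Oh^j]\qquad\text{for all $O\in\mO$ and all $j\ge0$.}
\end{equation}
In particular, $h'$ has the same spectrum as $h$ and produces the same data at every
temperature.
\end{theorem}

For $v\in\R^m$, we say that $v\cdot\lambda$ is \textit{undetermined} at $h$ if there is
an analytic curve in $V$ through $h$ along which the data are constant and
$v\cdot\lambda$ has nonzero derivative.

\begin{theorem}[Non-identifiability]\label{thm:nothing}
Let $V$ be nondegenerate and let $\mO$ have dimension $r$ and rank $q$. Suppose that
\begin{enumerate}[a)]
 \item $q=r\le m$, or
 \item $q+r\le m$ and $m+q\le d$.
\end{enumerate}
Then for every nonzero $v\in\R^m$, the quantity $v\cdot\lambda$ is undetermined at
almost every $h\in V$.
\end{theorem}

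\subsection{The lattice setting}
Now let $\mathcal H=(\C^2)^{\otimes n}$, and let $V(G)$ be the family \eqref{eq:ising}.
We write $G-x$ for the graph obtained by deleting the vertex $x$, and $x\sim y$ for
adjacency.

\begin{definition}
A graph $G$ with $n\ge5$ vertices is \emph{admissible} if $G-x$ is connected for every
$x$, and every vertex that lies on a triangle has degree at least $4$.
\end{definition}
This includes all $2$-connected triangle-free graphs with $n\ge 5$, as well as
periodic triangular lattices and complete graphs. Open chains are not admissible,
although they are covered by Theorems~\ref{thm:all} and~\ref{thm:nothing} through the
following proposition.

\begin{prop}\label{prop:nondeg}
Let $G$ be a connected graph with at least $4$ vertices in which no vertex of degree
$2$ lies on a triangle. Then $V(G)$ is nondegenerate. In particular, if $G$ is
admissible then $V(G)$ and all the families $V(G-x)$ are nondegenerate.
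\end{prop}

Fix a set $A$ of $k\ge1$ vertices. We call $h$ and $h'$ \textit{equivalent} if
$h'=uhu^*$, where $u$ is the product of a Pauli string and a permutation of the qubits,
and $u$ commutes with $Z_x$ for all $x\in A$. Equivalent Hamiltonians have the same
distribution $\mu_h$.

\begin{theorem}[All or nothing]\label{thm:main}
Let $G$ be admissible, let $m=2n+|E(G)|$, and let $A$ be any set of $k$ vertices.
\begin{enumerate}[i)]
 \item Suppose $2^k\ge m+2$. Then almost every $h\in V(G)$ has the following property.
 If $G'$ is an admissible graph on the same vertices with $|E(G')|\le|E(G)|$, and
 $h'\in V(G')$ satisfies $\mu_{h'}=\mu_h$, then $h'$ is equivalent to $h$.
 \item Suppose $2^k\le m$ and the data are $\mu_h$. Then for every $v\neq0$, the quantity
 $v\cdot\lambda$ is undetermined at almost every $h\in V(G)$.
 \item Suppose $2\cdot4^k\le m$. Then the conclusion of ii) holds even if the data are
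 the full reduced density matrix on $A$.
\end{enumerate}
\end{theorem}
Part i) also identifies the graph: up to relabelling, $G$ is the unique sparsest
admissible graph that explains the data. For full tomography, parts i) and iii) place
the threshold between $\frac12\log_2m-O(1)$ and $\log_2m+O(1)$. We do not determine
its leading constant.

\subsection{Algorithms}
Suppose we know that $\max_\alpha|\lambda_\alpha|\le\beta$, and we have an estimate
$\tilde\mu$ with $\|\tilde\mu-\mu_h\|_\infty\le\eps_0$.

\begin{mdframed}
\begin{center}\textbf{Certified search}\end{center}
Divide $[-\beta,\beta]^m$ into closed cubes of side at most $\eps_0/m$. Return the union
of those cubes whose centre $h'$ satisfies $\|\mu_{h'}-\tilde\mu\|_\infty\le2\eps_0$.
\end{mdframed}

\begin{corollary}\label{cor:algo}
The output always contains $\lambda$. If $G$ is admissible and $2^k\ge m+2$, then for
almost every $\lambda$ there is a constant $C$, independent of $\eps_0$, such that every
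point of the output is within $C\eps_0$ of a Hamiltonian equivalent to $h$.
\end{corollary}

We compare this with the semidefinite hierarchy of~\cite{AFFS}. Give
$\mathcal B(\mathcal H)$ the inner product $\langle a|b\rangle=\omega_h(a^*b)$, and let $Q$ be
the orthogonal projection onto the span $\mP$ of the chosen perturbing operators. Let
$H'$ be the map $a\mapsto[h',a]$, and let $\Delta$ be the map $a\mapsto\rho a\rho^{-1}$.
With noiseless data, the hierarchy retains every $h'$ for which
\begin{equation}\label{eq:eeb}
 \log\bD+\bH'\succeq0\ \text{ on }\mP,\qquad \bD:=Q\Delta Q,\quad \bH':=QH'Q .
\end{equation}

\begin{theorem}[No finite convergence of the EEB hierarchy]\label{thm:eeb}
Let $G$ be as in Proposition~\ref{prop:nondeg}, and let $\mP$ be spanned by a set of Pauli
strings that omits at least one string other than the identity. Then for almost every
$h\in V(G)$ there is a $\delta>0$ such that $h'=th$ satisfies \eqref{eq:eeb} whenever
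$|t-1|<\delta$.
\end{theorem}
Thus the hierarchy needs all $4^n-1$ nontrivial Pauli strings to fix the temperature
exactly, although $\log_2m+O(1)$ spins already contain this information.

\section{Identifiability proofs}\label{sec:all}
The data have the form
\begin{equation}\label{eq:data}
 \omega_h=\frac{\sum_iy_ip_i}{\sum_iy_i},\qquad y_i:=e^{-e_i}.
\end{equation}
The $p_i$ are algebraic functions of $\lambda$, while the Boltzmann weights $y_i$ are as
transcendental as they can be. We will show that two such expressions can agree in more
than $m$ coordinates only if they agree term by term. This gives Theorem~\ref{thm:all}.
For Ising models we then recover the coefficients by moving outwards from $A$, one vertex
at a time.

\subsection{General position and transcendence}
Write $\one=(1,\dots,1)\in\C^d$. The following principle is used repeatedly. If a polynomial
in $\lambda$, the $e_i$ and the entries of the $\Pi_i$ vanishes on a set of positive measure,
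then it vanishes identically and under all analytic continuations. Given (M), it therefore
also vanishes after any even permutation of the labels $i$.

\begin{lemma}[General position]\label{lem:gp}
Let $V$ be nondegenerate.
\begin{enumerate}[i)]
 \item If $a\in\C^d$ and $\sum_ia_ie_i$ is constant, then $a\in\C\one$.
 \item If a space of operators has rank $q$, then for almost every $h$, any $q$ of the $p_i$
 are linearly independent on it.
 \item Suppose $m<d-1$. Let $\nu\in\C^d$ be a fixed vector that, for all $h$ in an open set,
 equals $(p_i(Y))_i$ for some $Y\in V\otimes\C$ depending on $h$. Then $\nu=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\mathfrak A_d$ is $2$-transitive, its only invariant subspaces in $\C^d$ are $0$,
$\C\one$, $\one^\perp$ and $\C^d$. The vectors in i) form an invariant subspace. It contains
$\one$ because $h$ is traceless, and it is not $\C^d$ because the $e_i$ are not all constant.

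For ii), $\mathfrak A_d$ is transitive on subsets of size $q$. If one such subset were
dependent on a set of positive measure, all of them would be dependent everywhere,
contradicting the definition of $q$.

By (S), the condition in iii) is the vanishing of the $(m+1)$-minors of the matrix
$(p_i(E_\alpha))$ augmented by the column $\nu$. The vectors satisfying it form an invariant
subspace of $\one^\perp$ of dimension at most $m<d-1$, which must be $0$.
\end{proof}

Fix a point of $V$ with simple spectrum, and work in the field of germs of meromorphic
functions of $\lambda$ at that point. We use the following form of the Ax--Schanuel theorem.

\begin{theorem*}[{\cite[Theorem 3]{Ax}}]
Let $z_1,\dots,z_s$ be germs of holomorphic functions of $\lambda\in\C^m$, and suppose that
their span over $\Q$, modulo constant functions, has dimension $b$. Then
\begin{equation}\label{eq:ax}
 \trdeg_{\C}\C(z_1,\dots,z_s,e^{z_1},\dots,e^{z_s})\ \ge\
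 b+\rank\big(\partial z_i/\partial\lambda_\alpha\big).
\end{equation}
\end{theorem*}

Let $\mathbb K$ be the field of germs that are algebraic over $\C(\lambda)$. It has transcendence
degree $m$, and it contains the $e_i$ and the entries of
$\Pi_i=\prod_{j\ne i}(h-e_j)/(e_i-e_j)$.

\begin{lemma}\label{lem:indep}
Let $V$ be nondegenerate. For every integer $M\ge1$, the functions $t_i=e^{-e_i/M}$ with
$1\le i\le d-1$ are algebraically independent over $\mathbb K$. In particular, no nonzero
homogeneous polynomial over $\mathbb K$ vanishes at $(y_1,\dots,y_d)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gp}(i), (S) and \eqref{eq:ax}, the field $\mathbb K(t_1,\dots,t_{d-1})$ has
transcendence degree at least $(d-1)+m$. This proves the first claim. For the second,
$y_d=(y_1\cdots y_{d-1})^{-1}$, so distinct monomials of equal degree in the $y_i$ are distinct
Laurent monomials in the $t_i$.
\end{proof}

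The next lemma reduces global uniqueness to a statement about analytic maps.

\begin{lemma}\label{lem:section}
Let $\mathcal Y$ be a relatively open subset of
$\mathcal X=\{(h,h')\in V\times V':\omega_h=\omega_{h'}\text{ on }\mO\}$. If the projection of
$\mathcal Y$ to $V$ is not a null set, then $\mathcal Y$ contains the graph of a real analytic map
$\Theta:U\to V'$, where $U\subset V$ is open and nonempty.
\end{lemma}
\begin{proof}
The real analytic set $\mathcal X$ is a countable union of analytic submanifolds~\cite{BiM}, and
hence so is $\mathcal Y$. One of these has a projection that is not null. By Sard's theorem the
projection is a submersion at one of its points, and so it has a local analytic section.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
The heart of the argument is the following proposition.

\begin{prop}\label{prop:branch}
Under the hypotheses of Theorem~\ref{thm:all}, let $U\subset V$ be open and nonempty, and let
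$\Theta:U\to V'$ be analytic with $\omega_{\Theta(h)}=\omega_h$ on $\mO$. Then on a nonempty open
subset of $U$ the eigenvalues of $h'=\Theta(h)$ can be labelled so that $e_i'=e_i$, and
$p'_i=p_i$ on $\mO$, for all $i$.
\end{prop}
\begin{proof}
Shrink $U$ so that $h$ has simple spectrum and the eigenvalues of $h'$ have constant
multiplicities. List the latter with multiplicity as analytic functions $e'_1,\dots,e'_d$ of
$\lambda$. Put $y'_j=e^{-e'_j}$, and let $p'_j$ be the expectation in the normalized spectral
projection belonging to $e'_j$. Then \eqref{eq:data} holds for the primed quantities too.
Throughout the proof, $p_i$, $p'_j$ and $\omega_h$ are restricted to $\mO$. Note that
$m+2\le q\le d$.

Let $\mE$ and $\mE'$ be the $\Q$-spans of the $e_i$ and of the $e'_j$, modulo constants. Then
$\dim\mE=d-1$ and $\dim\mE'\le d-1$. Define
\[
 R:=\Big\{a\in\Q^d:\sum_ia_ie_i\in\mE'\Big\},\qquad N:=R^\perp\subset\Q^d,\qquad c:=\dim N .
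\]
Since $\one\in R$, we have $N\subset\one^\perp$ and $\dim(\mE+\mE')=\dim\mE'+c$. The first two
steps show that $c=0$.

\textit{Step 1: Ax's theorem produces derivations.} Consider the fields
\[
 \mathbb F':=\C(\lambda',e',y'),\qquad \mathbb F:=\mathbb F'(\lambda,e,y).
\]
The $e'_j$ are algebraic over $\C(\lambda')$, and each rational linear relation among them gives
a multiplicative relation among the $y'_j$. Hence $\trdeg_\C\mathbb F'\le m+\dim\mE'$. On the
other hand, \eqref{eq:ax} and (S) give $\trdeg_\C\mathbb F\ge\dim\mE'+c+m$. The
$\mathbb F$-vector space $\mathfrak D$ of derivations of $\mathbb F$ that vanish on $\mathbb F'$
therefore satisfies
\begin{equation}\label{eq:dimD}
 \dim\mathfrak D=\trdeg_{\mathbb F'}\mathbb F\ge c .
\end{equation}
To each $D\in\mathfrak D$ associate
\[
 Y_D:=\sum_\alpha(D\lambda_\alpha)E_\alpha\in V\otimes\mathbb F,\qquad
 \xi_D:=(Dy_i/y_i)_i\in\mathbb F^d .
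\]
A derivation of $\C(\lambda)$ extends uniquely to algebraic functions, so $De_i=p_i(Y_D)$ by
\eqref{eq:HF}; here $p_i$ is evaluated on $V\otimes\mathbb F$. In particular, $D$ is determined by
$(Y_D,\xi_D)$. If $a\in R$ is an integer vector, then $\sum_ia_ie_i$ and some positive power of
$\prod_iy_i^{a_i}$ both lie in $\mathbb F'$. Consequently
\begin{equation}\label{eq:inN}
 (De_i)_i\in N\otimes\mathbb F\qquad\text{and}\qquad\xi_D\in N\otimes\mathbb F .
\end{equation}
Finally, $D\omega_h=0$, because the values of $\omega_h=\omega_{h'}$ lie in $\mathbb F'$.

\textit{Step 2: there is no room for these derivations.} Put $N_1=N\oplus\Q\one$ and consider
the linear map
\[
 \Psi:N_1\otimes\mathbb F\to\mO^*\otimes\mathbb F,\qquad\eta\mapsto\sum_i\eta_iy_ip_i .
\]
We claim that its rank is at least $b:=\min(c+1,q)$. Choose a set $I$ of $b$ indices such that the
coordinate projection $N_1\to\Q^I$ is onto. If $y$ is replaced by the indicator vector of $I$, the
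map has rank $b$ by Lemma~\ref{lem:gp}(ii). So some $b\times b$ minor of $\Psi$ is a nonzero
homogeneous polynomial in $y$ over $\mathbb K$, and Lemma~\ref{lem:indep} proves the claim.

Suppose $D\in\mathfrak D$ has $Y_D=0$. Then $Dp_i=0$ for all $i$, and applying $D$ to
\eqref{eq:data} gives
\[
 \Psi(\xi_D-\bar\xi\one)=0,\qquad\bar\xi:=\frac{\sum_i(\xi_D)_i\,y_i}{\sum_iy_i}.
\]
Since $\xi_D\perp\one$, the vector $\xi_D-\bar\xi\one$ determines $\xi_D$, and hence $D$. The kernel
of $D\mapsto Y_D$ thus has dimension at most $\max(0,c+1-q)$. By \eqref{eq:dimD}, its image has
dimension at least $\min(c,q-1)$. This image lies in a space of dimension $m<q-1$, so the minimum
must be $c$.

By (S), the map $Y\mapsto(p_i(Y))_i$ is injective on $V\otimes\mathbb F$. By \eqref{eq:inN}, it sends
a subspace of dimension at least $c$ into $N\otimes\mathbb F$, which has dimension $c$. Its image
therefore contains $N$. But $N$ consists of constant vectors, so $N=0$ by Lemma~\ref{lem:gp}(iii).

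\textit{Step 3: matching the terms.} We now have $\mE\subset\mE'$, and so $\mE=\mE'$ by dimension.
The field $\C(e)$ has transcendence degree $m$ and is contained in $\C(\lambda',e')$, whose
transcendence degree is at most $m$. Hence $\lambda'$, $e'$ and the values of the $p'_j$ all lie in
$\mathbb K$.

Choose $M$ so that every $y_i$ and $y'_j$ is a constant multiple of a Laurent monomial in the
functions $t_1,\dots,t_{d-1}$ of Lemma~\ref{lem:indep}. By that lemma,
$\mathcal R=\mathbb K[t_1^{\pm1},\dots,t_{d-1}^{\pm1}]$ is a Laurent polynomial ring. It has unique
factorization, and its units are the nonzero multiples of monomials. Set $z=\sum_iy_i$ and
$z'=\sum_jy'_j$. Equality of the data is the identity
\begin{equation}\label{eq:cross}
 z'\sum_iy_ip_i(O)=z\sum_jy'_jp'_j(O)\quad\text{in }\mathcal R,\qquad O\in\mO .
\end{equation}
Both $z$ and $z'$ are irreducible in $\mathcal R$. Indeed, each is a sum of $d$ terms with affinely
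independent exponents $\gamma_1,\dots,\gamma_d\in\Z^{d-1}$. For a suitable integer $M'$, the lattice
with basis $(\gamma_j-\gamma_d)/M'$, $j<d$, contains $\Z^{d-1}$. In the Laurent ring of this larger
lattice, the sum is a monomial times a Fermat polynomial $c_d+\sum_{j<d}c_js_j^{M'}$ with all
$c_j\ne0$. This is irreducible because $d\ge3$. Any factorization in $\mathcal R$ therefore has a
monomial factor.

Since $q\ge2$, there is an $O$ for which the $p_i(O)$ are not all equal. Then $z$ does not divide
$\sum_iy_ip_i(O)$: the Newton polytope of this sum is contained in that of $z$, so a quotient would
have to lie in $\mathbb K$. By \eqref{eq:cross}, $z$ divides $z'$, so $z'=uz$ for a unit $u$.
Comparing terms and relabelling, $y'_i=uy_i$ for all $i$. Thus $u$ is positive on real parameters,
and $u^d=1$ because $h$ and $h'$ are traceless. So $u=1$ and $e'_i=e_i$. Comparing coefficients in
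\eqref{eq:cross} now gives $p'_i=p_i$.
\end{proof}

The pairs in $\mathcal X$ that violate \eqref{eq:moments} form a relatively open set. By
Lemma~\ref{lem:section} and Proposition~\ref{prop:branch}, its projection to $V$ is null.

For finiteness, consider the polynomial map $h'\mapsto(\Tr[(h')^j])_{j\le d}$ on $V'$. The points
where its rank is less than $m$ have a semialgebraic image of dimension less than $m$. By (S), the
vector $(\Tr[h^j])_{j\le d}$ avoids this image for almost every $h$. Its preimage in $V'$ is then a
discrete real algebraic set, and hence finite. \qed

\subsection{Monodromy of the Ising model}\label{sec:monodromy}
We now prove condition (M) in Proposition~\ref{prop:nondeg}. Condition (S) is a calculation in
second-order perturbation theory, given in Appendix~\ref{app:S}.

Take as base point a classical Hamiltonian, with $g=0$ and generic $(f,J)$. Its eigenvalues are
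distinct and are labelled by the configurations $s\in\{\pm1\}^n$. Fix a vertex $x$, and let
\[
 \ell_x(s):=f_x+\sum_{y\sim x}J_{xy}s_y .
\]
This depends only on the configuration of the neighbours of $x$, and generically the values
$|\ell_x|$ for different such configurations are distinct and nonzero. If only $g_x$ is switched on,
the eigenvalues are
\[
 e_s=\big(\text{terms not involving $s_x$ or $g_x$}\big)+s_x\sqrt{\ell_x(s)^2+g_x^2},
\]
where the root equals $\ell_x(s)$ at $g_x=0$. Fix a configuration $\sigma$ of the neighbours. Let
$g_x$ follow a loop from $0$ that winds once around $\mathrm{i}\ell_x(\sigma)$, winds around no other
branch point, and avoids the finitely many values at which two eigenvalues coincide. Exactly one of
the square roots changes sign. The resulting permutation is
\begin{center}
\textit{flip $s_x$ if and only if the neighbours of $x$ are in the configuration $\sigma$.}
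\end{center}
Products of these permutations flip $s_x$ conditionally on any Boolean function of its neighbours.
The monodromy group thus contains NOT gates, CNOT gates along edges, and a Toffoli gate at a vertex
of degree at least $2$. Three CNOT gates swap two adjacent bits. As $G$ is connected, the group
contains all permutations of the bits, and hence all NOT, CNOT and Toffoli gates. These gates
generate every even permutation of the $2^n$ bit strings~\cite{SPMH}, which proves (M). \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}
Let $\mO$ be the space of diagonal observables on $A$. At a classical Hamiltonian the $p_s$ are
point evaluations, so $\mO$ has dimension and rank $2^k$.

Suppose the claim fails. There are finitely many graphs $G'$, and equivalence is a closed
condition. By Lemma~\ref{lem:section}, there are a graph $G'$ and an analytic map
$\Theta:U\to V(G')$ such that $h'=\Theta(h)$ has the same data as $h$ but is never equivalent to it.
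We shrink $U$ freely, always to a convex open set. By Proposition~\ref{prop:branch},
\begin{equation}\label{eq:iso}
 e'_i=e_i,\qquad p'_i(Z_x)=p_i(Z_x)\quad\text{for all $i$ and all $x\in A$.}
\end{equation}
The spectrum of $h$ has a differential of rank $m$, and $\dim V(G')\le m$. So $\Theta$ is a local
diffeomorphism, and the differential of the spectrum on $V(G')$ is injective at $h'$. In particular,
we may assume that both $h$ and $h'$ avoid any given proper algebraic subsets.

Call a vertex $x$ \textit{matched} if there are a vertex $x'$ and a sign $\epsilon_x$ such that
\begin{equation}\label{eq:matched}
 \partial\Theta/\partial f_x=\epsilon_xZ_{x'}\quad\text{on }U.
\end{equation}
Differentiating $e'_i=e_i$ gives $p'_i(\partial\Theta/\partial f_x)=p_i(Z_x)$. By \eqref{eq:iso} and
injectivity, each $x\in A$ is matched, with $x'=x$ and $\epsilon_x=1$.

\begin{lemma}[Propagation]\label{lem:prop}
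Suppose $x$ is matched. Then $f'_{x'}=\epsilon_xf_x$ and $(g'_{x'})^2=g_x^2$. Moreover, after
shrinking $U$, every neighbour $y$ of $x$ is matched, the map $y\mapsto y'$ is a bijection onto the
neighbours of $x'$ in $G'$, and $J'_{x'y'}=\epsilon_x\epsilon_yJ_{xy}$.
\end{lemma}
\begin{proof}
By \eqref{eq:matched}, $h+tZ_x$ and $h'+t\epsilon_xZ_{x'}$ have the same characteristic polynomial
for small $t$, and hence for all $t$. Comparing the traces of their squares gives
$f'_{x'}=\epsilon_xf_x$. After shifting $t$, we find that
\[
 a+Z_x(t+w)+g_xX_x\qquad\text{and}\qquad a'+\epsilon_xZ_{x'}(t+w')+g'_{x'}X_{x'}
\]
are isospectral for all $t$. Here $a\in V(G-x)$ and $a'\in V(G'-x')$ collect the terms that do not
involve $x$ and $x'$ respectively, and
\[
 w=\sum_{y\sim x}J_{xy}Z_y,\qquad w'=\epsilon_x\sum_{y\sim x'}J'_{x'y}Z_y .
\]
Let $W$ and $W'$ be the spans of the operators $Z_y$ that appear in these two sums. Put
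$a_\pm=a\pm w$ and $a'_\pm=a'\pm w'$. By Proposition~\ref{prop:nondeg}, we may assume that (S) holds
at $a_\pm$ in $V(G-x)$ and at $a'_\pm$ in $V(G'-x')$.

We freeze the spin $x$ by sending $t\to\infty$. In the eigenbasis of $Z_x$, the first operator is
\[
 \begin{pmatrix}a_++t&g_x\\ g_x&a_--t\end{pmatrix}.
\]
Its spectrum splits into two bands, and comparing them shows that $a'_\pm$ is isospectral with
$a_\pm$. Let $\kappa_i$ be the eigenvalues of $a_+$, and let $\langle\cdot\rangle_i$ be the expectation
in the corresponding eigenvector. By the Schur complement formula, $t+\theta$ lies in the upper band
precisely when $\theta$ is an eigenvalue of $a_++g_x^2(2t+\theta-a_-)^{-1}$. Since
$\langle a_-\rangle_i=\kappa_i-2\langle w\rangle_i$, expanding in $1/t$ gives
\[
 \theta_i=\kappa_i+\frac{g_x^2}{2t}-\frac{g_x^2}{2t^2}\langle w\rangle_i+O(t^{-3}).
\]
The same expansion holds for the second operator. As $g_x\ne0$ generically, we conclude that
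\begin{equation}\label{eq:bands}
 \kappa'_i=\kappa_i,\qquad(g'_{x'})^2=g_x^2,\qquad\langle w'\rangle'_i=\langle w\rangle_i .
\end{equation}

Use $(a_+,w,f_x,g_x)$ as linear coordinates on $V(G)$. The differential of the spectrum is injective
at $a'_+$, so the first identity in \eqref{eq:bands} shows that $a'_+$ depends only on $a_+$. Write
$a'_+=\Theta_+(a_+)$. Differentiating that identity in the direction $w$ gives
$\langle d\Theta_+(w)\rangle'_i=\langle w\rangle_i$. By the third identity and injectivity,
\[
 w'=Lw,\qquad L:=d\Theta_+|_W .
\]
The linear map $L$ depends only on $a_+$. For fixed $a_+$ the variable $w$ ranges over an open subset
of $W$, so $L$ maps $W$ into $W'$. The vectors $\kappa$ and $\kappa'$ have differentials of equal rank
on $U$, so $\dim V(G-x)=\dim V(G'-x')$, and therefore $\dim W=\dim W'$.

The lower band tells us that $a_+-2w$ and $a'_+-2Lw$ are isospectral for all $w$ in an open subset of
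$W$. This is a polynomial identity, so it holds for all $w\in W$. Scaling $w$ to infinity shows that
$w$ and $Lw$ are isospectral. The largest eigenvalue of $\sum_yc_yZ_y$ is $\sum_y|c_y|$. Thus $L$ is a
linear isometry between $\ell_1$ spaces of equal dimension, and so it is a signed permutation:
$LZ_y=\epsilon_yZ_{y'}$. By continuity it is constant on $U$. The equation $w'=Lw$ now reads
$J'_{x'y'}=\epsilon_x\epsilon_yJ_{xy}$.

Finally, let $y\sim x$. Varying $f_y$ moves $a_+$ in the direction $Z_y$ and leaves $w$, $f_x$ and $g_x$
fixed. It therefore moves $a'_+$ in the direction $\epsilon_yZ_{y'}$ and leaves $w'$, $f'_{x'}$ and
$g'_{x'}$ fixed. So $y$ is matched.
\end{proof}

Since $G$ is connected, every vertex is matched. The map $x\mapsto x'$ is injective because $d\Theta$
is, so it is a permutation. By Lemma~\ref{lem:prop}, $h'$ is obtained from $h$ by the substitution
$Z_x\mapsto\epsilon_xZ_{x'}$, $X_x\mapsto\pm X_{x'}$, which fixes $Z_x$ for $x\in A$. Hence $h'$ is
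equivalent to $h$, a contradiction. \qed

\paragraph{Proof of Corollary~\ref{cor:algo}}
Duhamel's formula gives $\|\mu_h-\mu_{h'}\|_\infty\le2\|h-h'\|$. So the distribution at any point of a
cube is within $\eps_0$ of the distribution at its centre. It follows that the cube containing
$\lambda$ is kept, and that every $h'$ in the output satisfies $\|\mu_{h'}-\mu_h\|_\infty\le4\eps_0$.

By Theorem~\ref{thm:main}(i), the fibre of $h\mapsto\mu_h$ through almost every point is finite. By the
constant rank theorem and analyticity, this map is an immersion at almost every $h$, and by symmetry
also at the Hamiltonians in $V(G)$ equivalent to $h$. Near these finitely many points,
$\|\mu_{h'}-\mu_h\|_\infty$ is bounded below by a constant times the distance to the nearest one. On the
rest of $[-\beta,\beta]^m$ it is bounded below by a positive constant, by Theorem~\ref{thm:main}(i) and
compactness. \qed

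\section{Non-identifiability proofs}\label{sec:nothing}
Below the threshold, counting parameters shows that \textit{some} direction is undetermined. We need
the stronger fact that every linear functional is. Lemma~\ref{lem:indep} allows us to compute generic
ranks as if the Boltzmann weights were free variables, and this reduces the problem to linear algebra.

\subsection{Proof of Theorem~\ref{thm:nothing}}
Let $\hat V=V\oplus\R1$, and let $\varphi$ be the functional $v\cdot\lambda$, extended by $\varphi(1)=0$.
By (S), $\hat V$ has rank $m+1$ and $\ker\varphi$ has rank $m$. Consider the unnormalized data
$\Phi:\hat V\to\mO^*$, given by $\Phi(h)(O)=\Tr[Oe^{-h}]$. Its differential at $h\in V$ is the map
\begin{equation}\label{eq:M}
 M_{h,y}Y:=\sum_iy_i\,\partial_Yp_i-C_{h,y}Y,\qquad C_{h,y}Y:=\sum_iy_i\,p_i(Y)\,p_i ,
\end{equation}
evaluated at the Boltzmann weights $y_i=e^{-e_i}$. Here the values of these maps are restricted to $\mO$.
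We will also use \eqref{eq:M} for arbitrary $y\in\R^d$.

It suffices to show that $\ker d\Phi\not\subset\ker\varphi$ on a set of positive measure. Indeed, the
analytic maps $\Phi$ and $(\Phi,\varphi)$ then have different generic ranks. The constant rank theorem
gives, at almost every point, a curve on which $\Phi$ is constant and $\varphi$ has nonzero derivative.
Its projection to $V$ is the required curve.

Choose an open convex cone $\Omega\subset V$ on which the spectrum is simple, $\varphi\ne0$, and the
conclusion of Lemma~\ref{lem:gp}(ii) holds for each of $\mO$, $\hat V$ and $\ker\varphi$. Let
$\mS\subset\mO^*$ be the $q$-dimensional span of the $p_i$.

Modulo $\mS$, the map $M_{h,y}$ depends on $y$ only through $\sigma=\sum_iy_ip_i\in\mS$. To see this,
extend a relation $\sum_ic_ip_i=0$ analytically to nearby $h$, which is possible since $\dim\mS$ is
constant. Differentiating it gives $\sum_ic_i\partial_Yp_i\in\mS$. The subspace
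\[
 \mathcal W_{h,\sigma}:=\{Y\in\ker\varphi:M_{h,y}Y\in\mS\}
\]
is therefore well defined, and its dimension is at least $m-(r-q)$. Fix $h\in\Omega$ and $\sigma\in\mS$
for which this dimension is smallest, and write $\mathcal W=\mathcal W_{h,\sigma}$.

\begin{lemma}\label{lem:onto}
There is a $y\in\R^d$ such that $\mathcal W_{h,\sum_iy_ip_i}=\mathcal W$ and $C_{h,y}$ maps $\mathcal W$
onto $\mS$.
\end{lemma}
\begin{proof}
In case a) we have $\mS=\mO^*$, so $\mathcal W=\ker\varphi$ for every $\sigma$. Let $y$ be the indicator
vector of any $q$ indices. The corresponding $p_i$ are independent on $\mathcal W$ and form a basis of
$\mS$, so $C_{h,y}$ is onto.

In case b), choose $y$ with $\sum_iy_ip_i=\sigma$ such that $C:=C_{h,y}|_{\mathcal W}$ has the largest
possible rank. Suppose that $C$ is not onto. Then
\begin{equation}\label{eq:bigkernel}
 \dim\ker C\ge m-(r-q)-(q-1)\ge q+1 ,
\end{equation}
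and there is an $O\in\mO$ that annihilates the image of $C$ but not $\mS$.

Let $c\in\R^d$ satisfy $\sum_ic_ip_i=0$ on $\mO$. Then $C_{h,c}$ maps $\ker C$ into the image of $C$, since
otherwise replacing $y$ by $y+\eps c$ would increase the rank for small $\eps\ne0$. Hence
$\sum_ic_i\,p_i(Y)\,p_i(O)=0$ for every $Y\in\ker C$. The vectors $c$ form a space of dimension $d-q$. So
the linear map $Y\mapsto(p_i(Y)\,p_i(O))_i$ sends $\ker C$ into a space of dimension $q$.

This map is injective. Any $q$ of the $p_i$ span $\mS$, so $p_i(O)\ne0$ for at least $d-q+1\ge m+1$
indices, and any $m+1$ of the numbers $p_i(Y)$ determine $Y\in\hat V$. Thus $\dim\ker C\le q$,
contradicting \eqref{eq:bigkernel}.
\end{proof}

Now replace $h$ by $th$ with $t>0$, keeping $y$ fixed. The $p_i$ are unchanged, while the $\partial_Yp_i$
are divided by $t$. So $\mS$ and $\mathcal W$ are unchanged, and $M_{th,y}\to-C_{h,y}$ as $t\to\infty$. For
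large $t$, therefore, $M_{th,y}$ maps $\mathcal W$ onto $\mS$, and its kernel in $\ker\varphi$ has dimension
$\dim\mathcal W-q$.

The minors of $M_{h,y}|_{\ker\varphi}$ are homogeneous polynomials in $y$ over $\mathbb K$. By
Lemma~\ref{lem:indep}, the kernel of $d\Phi$ in $\ker\varphi$ thus has dimension at most
$\dim\mathcal W-q$ at almost every point of $\Omega$. Because $\dim\mathcal W$ was minimal, at such a point
$d\Phi$ maps the corresponding space $\mathcal W_{h,\sigma}$ onto $\mS$. On the other hand, the derivative of
$\Phi$ in the direction $h$ is $-\sum_iy_ie_ip_i$, which belongs to $\mS$. So there is a $Y\in\ker\varphi$
with $d\Phi(h-Y)=0$, and $\varphi(h-Y)=\varphi(h)\ne0$. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(ii) and (iii)}
For diagonal observables $q=r=2^k$, so case a) gives ii). For all observables on $A$ we have
$q\le r=4^k\le m/2$. Moreover $m+q\le\frac34n(n+3)\le2^n$ for $n\ge5$, so case b) gives iii). \qed

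\subsection{Proof of Theorem~\ref{thm:eeb}}
We use the standard resolvent analysis of equality in the operator Jensen inequality, as in~\cite{Petz}.
Since $\log\Delta=-H$, the slack in \eqref{eq:eeb} at $h'=h$ is
\[
 \boldsymbol T:=\log\bD+\bH=\int_0^\infty\Big(Q(\Delta+s)^{-1}Q-(\bD+s)^{-1}\Big)\,ds .
\]
For $a\in\mP$ put $b_s=(\Delta+s)^{-1}a-(\bD+s)^{-1}a$. Expanding the square gives
\[
 \langle a|\boldsymbol T|a\rangle=\int_0^\infty\langle b_s|\Delta+s|b_s\rangle\,ds\ge0 .
\]
If $a\in\ker\boldsymbol T$, then $(\Delta+s)^{-1}a\in\mP$ for all $s>0$. So $\mP$ contains the component of $a$
in each eigenspace of $H$. By Lemma~\ref{lem:gp}(i), for almost every $h$ the differences $e_i-e_j$ with
$i\ne j$ are nonzero and distinct. Hence $\Pi_ia\Pi_j\in\mP$ for all $i\ne j$.

Let $P\neq1$ be an omitted Pauli string. Then $\Tr[P\,\Pi_ia\Pi_j]=0$, so $\Pi_ia\Pi_j=0$ or $\Pi_jP\Pi_i=0$.
Suppose the second alternative held on a set of positive measure. By (M), it would hold identically and for
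all pairs $i\ne j$. Then $P$ would commute with every $h\in V(G)$, and so with every $X_x$ and $Z_x$, which is
impossible. For almost every $h$ we therefore have $\Pi_ia\Pi_j=0$ for all $i\ne j$, that is, $Ha=0$.

The hermitian operator $\bH$ thus vanishes on the kernel of $\boldsymbol T\succeq0$. It follows that
$\log\bD+t\bH=\boldsymbol T+(t-1)\bH\succeq0$ when $|t-1|$ is small. \qed

\begin{thebibliography}{KGK+14}

\bibitem[AAKS21]{AAKS} A.~Anshu, S.~Arunachalam, T.~Kuwahara and M.~Soleimanifar.
Sample-efficient learning of interacting quantum systems. \emph{Nature Physics} 17 (2021), 931--935.

\bibitem[AAR+18]{QBM} M.~H.~Amin, E.~Andriyash, J.~Rolfe, B.~Kulchytskyy and R.~Melko.
Quantum Boltzmann machine. \emph{Phys. Rev. X} 8 (2018), 021050.

\bibitem[AFFS24]{AFFS} A.~Artymowicz, H.~Fawzi, O.~Fawzi and S.~O.~Scalet.
Certified algorithms for quantum Hamiltonian learning via energy-entropy inequalities. arXiv:2410.23284.

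\bibitem[Art24]{Art} A.~Artymowicz. Efficient Hamiltonian learning from Gibbs states. arXiv:2403.18061.

\bibitem[Ax71]{Ax} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93 (1971), 252--268.

\bibitem[Ber26]{Ber} T.~Bergamaschi. The stationarity test: a framework for learning quantum many-body
systems from their thermal states. arXiv:2610.01074.

\bibitem[BLMT23]{BLMT} A.~Bakshi, A.~Liu, A.~Moitra and E.~Tang.
Learning quantum Hamiltonians at any temperature in polynomial time. arXiv:2310.02243.

\bibitem[BM88]{BiM} E.~Bierstone and P.~D.~Milman. Semianalytic and subanalytic sets.
\emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem[BM09]{BM} D.~Burgarth and K.~Maruyama. Indirect Hamiltonian identification through a small gateway.
\emph{New J. Phys.} 11 (2009), 103019.

\bibitem[CAN25]{CAN} C.-F.~Chen, A.~Anshu and Q.~T.~Nguyen.
Learning quantum Gibbs states locally and efficiently. arXiv:2504.02706.

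\bibitem[CPR19]{CPR} J.~S.~Cotler, G.~R.~Penington and D.~H.~Ranard. Locality from the spectrum.
\emph{Commun. Math. Phys.} 368 (2019), 1267--1296.

\bibitem[FFS23]{FFS} H.~Fawzi, O.~Fawzi and S.~O.~Scalet.
Certified algorithms for equilibrium states of local quantum Hamiltonians. arXiv:2311.18706.

\bibitem[Har80]{Harris} J.~Harris. The genus of space curves. \emph{Math. Ann.} 249 (1980), 191--204.

\bibitem[KGK+14]{KGKRE} M.~Kliesch, C.~Gogolin, M.~J.~Kastoryano, A.~Riera and J.~Eisert.
Locality of temperature. \emph{Phys. Rev. X} 4 (2014), 031019.

\bibitem[LXG+26]{Probe} S.~Liu, Z.~Xu, A.~V.~Gorshkov, X.~Wu, Y.-X.~Wang and Z.-Y.~Wei.
Learning many-body Hamiltonians using a local probe. arXiv:2610.02157.

\bibitem[MM17]{MM} G.~Mont\'ufar and J.~Morton. Dimension of marginals of Kronecker product models.
\emph{SIAM J. Appl. Algebra Geom.} 1 (2017), 126--151.

\bibitem[Pet03]{Petz} D.~Petz. Monotonicity of quantum relative entropy revisited.
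\emph{Rev. Math. Phys.} 15 (2003), 79--91.

\bibitem[QTS26]{Markov} Quantum thermal states are globally Markov at any temperature. arXiv:2612.29166.

\bibitem[Son02]{Sontag} E.~D.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are
enough for identification. \emph{J. Nonlinear Sci.} 12 (2002), 553--583.

\bibitem[SPMH03]{SPMH} V.~V.~Shende, A.~K.~Prasad, I.~L.~Markov and J.~P.~Hayes.
Synthesis of reversible logic circuits. \emph{IEEE Trans. Comput.-Aided Des.} 22 (2003), 710--722.

\bibitem[Yan26]{Yang} T.~H.~Yang. Near-optimal learning of quantum many-body systems from Gibbs and thermal
metastable states via the stationarity test. arXiv:2611.01520.

\bibitem[Zan12]{Zannier} U.~Zannier. \emph{Some Problems of Unlikely Intersections in Arithmetic and Geometry}.
Princeton University Press, 2012.

\end{thebibliography}

\appendix
\section{The differential of the spectrum}\label{app:S}
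Here we prove condition (S) in Proposition~\ref{prop:nondeg}. We expand around a classical Hamiltonian and
regard each column of the Jacobian of the spectrum as a function of $s\in\{\pm1\}^n$. Leaves, meaning
vertices of degree $1$, need separate treatment. Below, $a$ denotes a leaf and $b$ a vertex that is not a leaf.
The neighbour of a leaf is never a leaf, and we write $\Lambda(b)$ for the set of leaves adjacent to $b$.

\paragraph{Rotating the leaves}
For $a\in\Lambda(b)$ write $(f_a\pm J_{ab},\,g_a)=r_\pm(\cos\theta_\pm,\sin\theta_\pm)$, and let $\theta(Z_b)$
equal $\theta_\pm$ when $Z_b=\pm1$. Conjugation by $\exp(\mathrm i\theta(Z_b)Y_a/2)$ has the effect
\[
 (f_a+J_{ab}Z_b)Z_a+g_aX_a\ \mapsto\ \Big(\frac{r_++r_-}2+\frac{r_+-r_-}2Z_b\Big)Z_a,\qquad
 X_b\ \mapsto\ X_be^{\mathrm i\phi_aZ_bY_a},
\]
where $\phi_a=(\theta_--\theta_+)/2$. The map $(f_a,J_{ab},g_a)\mapsto(r_+,r_-,\phi_a)$ is a local
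diffeomorphism at $g_a=0$ when $f_a>|J_{ab}|>0$. After renaming the coefficients, it therefore suffices to
show that the spectrum of
\[
 \sum_{\{x,y\}\in E(G)}J_{xy}Z_xZ_y+\sum_xf_xZ_x+\sum_bg_bX_b\prod_{a\in\Lambda(b)}e^{\mathrm i\phi_aZ_bY_a}
\]
has an injective differential in the variables $(J,f,g_b,\phi_a)$ at some point with simple spectrum. By
analyticity, it then does so at almost every point.

\paragraph{Second-order perturbation theory}
Take $(J,f)$ generic and let $e^0_s$ be the classical energies. For a set $T$ of vertices, let $s^T$ be $s$ with
the spins in $T$ flipped, and put $F_T(s)=1/(e^0_s-e^0_{s^T})$. The eigenvalues are even in each $g_b$, so they
are analytic in $u_b=g_b^2$ near $0$, and
\[
 e_s=e_s^0+\sum_bu_b\sum_{T\subset\Lambda(b)}F_{T\cup\{b\}}(s)\prod_{a\in T}\sin^2\phi_a
 \prod_{a\in\Lambda(b)\setminus T}\cos^2\phi_a+O(|u|^2).
\]
Evaluate the Jacobian in the variables $(J,f,u_b,\phi_a)$ at $u_b=u$ for all $b$, and divide the column of
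$\phi_a$ by $u\sin2\phi_a$. Let $u\to0$ and then $\phi\to0$. The columns converge to the functions
\begin{equation}\label{eq:columns}
 s_xs_y\ \ (x\sim y),\qquad s_x,\qquad F_{\{b\}},\qquad F_{\{a,b\}}-F_{\{b\}}\ \ (a\in\Lambda(b)).
\end{equation}
It remains to show that these are linearly independent for generic $(J,f)$. We may replace the last group by
$F_{\{a,b\}}$. With $\ell_b$ as in Section~\ref{sec:monodromy} and $\ell_{b\setminus a}=\ell_b-J_{ab}s_a$, we have
\[
 F_{\{b\}}=\frac{s_b}{2\ell_b},\qquad
 F_{\{a,b\}}=\frac{f_as_a-s_b\ell_{b\setminus a}}{2\,(f_a^2-\ell_{b\setminus a}^2)} .
\]

\paragraph{Linear independence}
Suppose that the exterior product of the columns vanishes identically in $(J,f)$. If a parameter occurs in just one
column, then by multilinearity the product still vanishes when we replace that column by any linear combination of
its values at different values of the parameter.

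The parameter $f_a$ occurs only in $F_{\{a,b\}}$. The part of this column that is odd in $f_a$ is
$f_as_a/(2f_a^2-2\ell_{b\setminus a}^2)$. Generically, $\ell^2_{b\setminus a}$ takes distinct values on distinct
configurations of the neighbours of $b$ other than $a$. By partial fractions, we may replace the column by $s_a$ times
any function of these neighbours. We choose $s_as_{c(a)}$, where $c(a)\ne a$ is a neighbour of $b$. If $b$ has a
neighbour that is not a leaf, we let $c(a)$ be such a neighbour. Otherwise $G$ is a star with at least three leaves,
and we let $c$ permute them cyclically. In both cases the pairs $\{a,c(a)\}$ are distinct and are not edges.

After these replacements, $f_b$ occurs only in $F_{\{b\}}$. By the same argument we may replace this column by
\[
 \psi_b:=s_b\prod_{c\sim b}(1+s_c).
\]
All the other columns are now distinct monomials of degree at most $2$. To reach a contradiction, it is enough to show
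that if $\sum_b\gamma_b\psi_b$ has no cubic terms, then all $\gamma_b$ vanish.

The coefficient of $s_xs_ys_z$ in this sum is the sum of $\gamma_b$ over those $b\in\{x,y,z\}$ that are adjacent to the
other two. If $b$ has two neighbours that are not adjacent to each other, this gives $\gamma_b=0$. Otherwise the
neighbours of $b$ are pairwise adjacent. Since no vertex of degree $2$ lies on a triangle, $b$ then belongs to a clique
of four vertices. The four triangles of this clique show that any three of its four coefficients sum to zero, so all
four vanish. Hence the functions \eqref{eq:columns} are generically independent, which proves (S). \qed

\end{document}
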